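# Can Recursive Proposals Anneal? The Work Needed by Layered MCMC to Cross Between Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered Markov chain Monte Carlo (MCMC) methods, such as FLARE MCMC and multilevel delayed acceptance, propose each move by running a chain on a coarser distribution, recursively. When only the coarsest layer moves easily between modes, one hopes that the other layers pass these moves up to the target, as a temperature ladder does. We determine how well they do so. We prove a general upper bound on the work needed to mix, and a lower bound for hierarchies with a one-dimensional order parameter. For the low-temperature mean-field Ising model with $n$ spins, the least work with $J$ tempered layers is $\exp(\Theta(n/J))$ for $J$ up to order $\sqrt{n/\log n}$. The least work over all $J$ is $\exp(n^{1/2+o(1)})$. Recursion therefore removes the exponential slowdown, but it cannot match parallel tempering, which has the same acceptance ratio and mixes in polynomial time. Adding constants to the coarse densities, as layer tuning does, changes neither conclusion.

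## 1. Introduction

MCMC with local proposals is slow when the target has well-separated modes. A standard remedy is a sequence of smoother distributions, the smoothest of which is easy to explore.

FLARE MCMC [1] and multilevel delayed acceptance (MLDA) [2] also use a sequence of distributions. Each layer starts a chain on the next coarser layer from its current state, and accepts or rejects the endpoint. The acceptance ratio is exactly the ratio for a swap in parallel tempering. However, the coarse chain is restarted for every proposal, and a rejection discards everything it found. We ask whether such a sampler can anneal. That is, can it turn mode changes at the coarsest layer into mode changes of the target at a reasonable cost?

We show that it can, but only at a stretched-exponential cost. A layer carries the chain cheaply across the part of a barrier on which that layer is nearly flat. More layers make these parts shorter, but the costs of the layers multiply. On the mean-field Ising model, $J$ layers divide the exponent of the running time by $J$, until the two effects balance near $J=\sqrt n$ (Theorem 4.3). The lower bound allows any temperatures, any inner chain lengths, and any single-spin proposal that respects the symmetries of the model. The upper bound is attained with one fixed inner length for all layers, as in FLARE MCMC.

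## 2. Background

Let $\Theta$ be finite, and let $\pi_0,\dots,\pi_J$ be positive distributions on it. The target is $\pi_0$, and $\pi_J$ is the coarsest layer.

### 2.1 Layered Metropolis-Hastings

Let $q$ be a symmetric proposal. Put $w_j=\pi_j/\pi_{j+1}$ for $j<J$, put $w_J=\pi_J$, and let $\alpha_j(x,y)=\min\{1,w_j(y)/w_j(x)\}$. For $x\ne y$, the kernels of the layers are
$$
K_J(x,y)=q(x,y)\,\alpha_J(x,y),\qquad K_j(x,y)=\mathbb E\big[K_{j+1}^{M_j}(x,y)\big]\,\alpha_j(x,y). \tag{2.1}
$$
Each $K_j$ is reversible for $\pi_j$. The inner length $M_j\ge1$ is fixed in FLARE MCMC. In MLDA it is drawn independently for each inner chain, usually uniformly from $\{1,\dots,L_j\}$.

Let $m_j$ be the mean of $M_j$ and $L_j$ its largest value. Put $N=\prod_j m_j$ and $\overline N=\prod_j L_j$. Let $t_{\rm mix}$ be the least $t$ with $\max_x\|K_0^t(x,\cdot)-\pi_0\|\le1/4$ in total variation. We count calls to $q$, so the *expected work* and the *worst-case work* are
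$$
W=N\,t_{\rm mix},\qquad \overline W=\overline N\,t_{\rm mix}.
$$
These are equal for fixed lengths. For uniform lengths, $\overline W^{1/2}\le W\le\overline W$.

The *relaxation time* of a $\pi$-reversible kernel $K$ is the least $\tau$ such that $\operatorname{Var}_\pi f\le\tau\mathcal E_K(f)$ for all $f$, where $\mathcal E_K(f)=\frac12\sum_{x,y}\pi(x)K(x,y)(f(x)-f(y))^2$. To *restrict* $K$ to a set is to replace the moves that leave the set by holding.

We use two standard facts [14]. If $K$ is positive semidefinite with relaxation time at most $\tau$, then
$$
\|K^t(x,\cdot)-\pi\|\le e^{-t/\tau}/\min\pi. \tag{2.2}
$$
If $Q$ is substochastic and reversible for a distribution $\mu$, then the Cauchy-Schwarz inequality gives
$$
\frac{Q^{a+b}(x,y)}{\mu(y)}=\sum_u\frac{Q^a(x,u)Q^b(y,u)}{\mu(u)}\ge\Big(\sum_u\min\{Q^a(x,u),Q^b(y,u)\}\Big)^2. \tag{2.3}
$$

### 2.2 Related Work

Proposals from an approximate chain go back to the surrogate transitions of Liu [3] and the delayed acceptance of Christen and Fox [4]. Lykkegaard et al. [2] made them recursive. Venkatesan et al. [1] introduced layer tuning and proved a minorization bound with constants $\xi_j=(1-(1-\xi_{j+1})^M)\min(\pi_{j+1}/\pi_j)$. Sang et al. [5] extended this bound to block updates. Its constants satisfy $N/\xi_0\ge\max(\pi_0/\pi_J)$, whatever the intermediate layers are. For the Ising model with a uniform coarsest layer, it therefore certifies only exponential work.

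Kutri and Scheichl [6] bound the mixing time of a localized surrogate method for strongly log-concave targets, which have no barrier. Caracciolo, Pelissetto and Sokal [7] bound the autocorrelation time of a Metropolis chain below by the variance of its log weight. In our example, that lower bound is only polynomial.

Parallel tempering [8] is much better understood. Madras and Zheng [9] proved that it mixes in polynomial time on the mean-field Ising model. Woodard, Schmidler and Huber [10] gave general conditions for rapid mixing, and Theorem 3.3 is a counterpart of their result for recursive proposals. Bhatnagar and Randall [11] showed that tempering is slow at a first-order phase transition. The obstruction we find is caused by the recursion, and appears on ladders for which parallel tempering is fast. We know of no earlier bounds that identify how the barrier-crossing cost of (2.1) depends on the number of layers.

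Our proofs borrow several ideas. The zones of Section 3.1 resemble the energy rings of Kou, Zhou and Wong [13]. Bounding a symmetrized kernel through a weighted distance follows the idea of Agmon estimates [17]. Appendix D applies the first-moment method for branching processes, and the paths it produces resemble Neal's tempered transitions [12].

## 3. Annealing with Recursive Proposals

A layer needs long inner chains to carry it between modes. It also needs local moves, to leave the regions that the coarser layer rarely visits. A long inner chain normally destroys these local moves, because it drifts away and is rejected. We give two ways to keep both kinds of move.

### 3.1 Algorithm Specification

Assume $J\ge1$ and $q(x,x)\ge1/2$. Write $Z^+$ for a set $Z$ together with its $q$-neighbors. Choose *zones*
$$
\Theta=Z_0\supset Z_1\supset\dots\supset Z_J\ne\emptyset,\qquad Z_{j+1}^+\subset Z_j.
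$$
For tempered layers, $Z_j$ will consist of the states whose energy is at least the typical energy of layer $j$. Given an integer $M$, we define two instances of (2.1).

1. The *slowed sampler* uses the fixed length $M$ at every layer. It replaces $q$ by the symmetric proposal
$$
\tilde q(x,y)=\tfrac1{16}M^{\ell(x,y)-J}q(x,y)\quad(x\ne y),\qquad \ell(x,y)=\max\{j:x,y\in Z_j\}.
$$
2. The *randomized sampler* keeps $q$. Each inner length is $M$ with probability $1/(2J)$, and is $1$ otherwise.

In the slowed sampler, layer $j$ is nearly frozen outside $Z_j$. Local moves there are saved for the finer layers.

### 3.2 Convergence Rate

Let $P_j(x,y)=q(x,y)\prod_{i\ge j}\alpha_i(x,y)$ for $x\ne y$. This is the kernel of layer $j$ when all lengths are one.

**Assumption 3.1.** There are $\kappa,\tau\ge1$ with the following properties.

(a) For $j<J$ and $x\in Z_{j+1}^+$, we have $w_j(x)\le\kappa\,\pi_j(Z_{j+1})$.

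(b) For $j<J$, both $P_j$ and its restriction to $Z_j$ reach $Z_{j+1}$ in expected time at most $\tau$ from every state.

(c) Both $P_J$ and its restriction to $Z_J$ have relaxation time at most $\tau$.

**Lemma 3.2.** *Let Assumption 3.1 hold, and put $\Lambda=\log(16/\min_{j,x}\pi_j(x))$.*

*(a) For the slowed sampler with $M=4\lceil80\kappa\tau\Lambda\rceil$, each $K_j$ restricted to $Z_j$ has relaxation time at most $80\kappa\tau$.*

*(b) For the randomized sampler with $M=2\lceil4J\kappa\tau\Lambda\rceil$, each $K_j$ has relaxation time at most $4J\kappa\tau$.*

*All of these kernels are positive semidefinite.*

The proof is in Appendix A.

**Theorem 3.3.** *Under Assumption 3.1, and with $M$ as in Lemma 3.2, both samplers have $t_{\rm mix}\le M$ and $\overline W\le M^{J+1}$.*

*Proof.* Since $Z_0=\Theta$, apply (2.2) to Lemma 3.2 at $j=0$. ∎

Only the coarsest local chain has to mix. The other local chains need only reach the next zone. The density ratio is controlled only on that zone and its neighbors, and it may be arbitrarily large near the modes of the target.

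### 3.3 Limits on the Convergence Rate

In this subsection $\Theta=\{0,\dots,n\}$, and $K_J$ is any $\pi_J$-reversible nearest-neighbor kernel. The other layers follow (2.1). For nonnegative weights $g$ on the edges of this path, let $d_g(x,y)$ be the total weight between $x$ and $y$.

The *amplitude* of a $\pi$-reversible kernel $K$ is
$$
S_K(x,y)=\sqrt{K(x,y)K(y,x)}=K(x,y)\sqrt{\pi(x)/\pi(y)}.
$$
It is symmetric, it is linear in $K$ for fixed $\pi$, and $S_{K^a}=S_K^a$. Also,
$$
S_K(x,y)\le e^{-|\log\pi(x)-\log\pi(y)|/2}\le1. \tag{3.1}
$$

**Definition 3.4.** Let $0\le g\le\log B$. A distribution $\pi$ is *$(g,B,T)$-steep* if there are at most $T$ edges, called *cuts*, such that
$$
|\log\pi(x)-\log\pi(y)|\ge2d_g(x,y)-2\log B
$$
whenever no cut lies between $x$ and $y$.

The cuts mark the peaks and valleys of $\pi$. The next lemma shows that an inner chain removes only a limited amount of weight for each cut.

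**Lemma 3.5.** *Let $K$ be reversible for a $(g,B,T)$-steep distribution, and suppose $S_K\le Be^{-d_{g'}}$ with $0\le g'\le g$. Let $L\ge1$ and $h=\log(LB^2(n+1)^2)$. Then there are weights $0\le g''\le g'$ with $\sum(g'-g'')\le2Th$ such that $S_K^a\le Be^{-d_{g''}}$ for all $a\le L$.*

The proof is in Appendix B.

**Theorem 3.6.** *Let $r$ be the number of indices $j$ with $L_j\ge2$. Suppose that $\pi_0$, and $\pi_{j+1}$ for each such $j$, are $(g,B,T)$-steep. Then, for all $t\ge1$,*
$$
\sqrt{K_0^t(x,y)K_0^t(y,x)}\le B\,(t\overline N)^{2T}\,(B(n+1))^{4T(r+1)}\,e^{-d_g(x,y)}.
$$

*Proof.* We have $S_{K_J}\le Be^{-d_g}$, because $K_J$ is nearest-neighbor and $g\le\log B$. Move up through the layers, applying Lemma 3.5 to $K_{j+1}$ with $L=L_j$ whenever $L_j\ge2$. Averaging over $M_j$ preserves the bound. The acceptance step only lowers off-diagonal entries, and the bound is trivial on the diagonal. Finally, apply the lemma to $K_0$ with $L=t$. The total weight removed is at most $2T\log(t\overline N)+4T(r+1)\log(B(n+1))$. ∎

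The signs of the slopes play no role. An uphill layer and a downhill layer do not combine to act as a flat one.

## 4. The Mean-Field Ising Model

Let $\Theta=\{-1,1\}^n$, with $n$ odd for convenience. Put $s=\sum_i\sigma_i$ and $\mu_\beta(\sigma)\propto\exp(\beta s^2/2n)$ for $\beta\ge0$. The target is $\pi_0=\mu_{\beta_0}$ with $\beta_0>1$ fixed. A hierarchy is *tempered* if $\pi_j=\mu_{\beta_j}$, with the $\beta_j$ in any order.

A symmetric proposal is *local* if it changes at most one spin and is invariant under permutations of the spins and under $\sigma\mapsto-\sigma$. The *standard* proposal holds with probability $1/2$, and otherwise flips a uniformly chosen spin. Throughout, $n$ is large, and $c,C>0$ denote constants that depend only on $\beta_0$.

We also write $\mu_\beta$ for the law of $s$. Let $b(u)=\operatorname{artanh}(u)/u=1+u^2/3+u^4/5+\cdots$. Taking the ratio of two binomial coefficients gives, for $1\le s\le n-2$,
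$$
\log\frac{\mu_\beta(s+2)}{\mu_\beta(s)}=\frac{2(s+1)}n(\beta-b_s),\qquad b_s=\frac n{n+1}\,b\Big(\frac{s+1}{n+1}\Big). \tag{4.1}
$$
Since $b_s$ increases with $s$, the law of $|s|$ is unimodal for every $\beta$. Let $s_*$ be a mode of $|s|$ under $\pi_0$. Then $s_*/n\to u_*\in(0,1)$, where $b(u_*)=\beta_0$.

### 4.1 Optimal Number of Layers $J$

The next two lemmas verify the hypotheses of Section 3. Their proofs are in Appendix C.

**Lemma 4.1.** *For $1\le J\le\sqrt n$ and the standard proposal, there are inverse temperatures $\beta_0\ge\beta_1\ge\dots\ge\beta_J=0$ and zones defined by $|s|$ that satisfy Assumption 3.1 with $\kappa=Cn$ and $\tau=Cn^2e^{Cn/J^2}$.*

For a finite nonempty set $\mathcal B$ of inverse temperatures, define
$$
g_{\mathcal B}(s,s+2)=\min\Big\{1,\ \frac{s+1}n\min_{\beta\in\mathcal B}|\beta-b_s|\Big\}\qquad(s\ge1),
$$
and give the other edges weight zero. Let $E$ be the set of edges $(s,s+2)$ with $s_*/2\le s<s_*$.

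**Lemma 4.2.** *(a) Under a mixture of at most $k$ measures $\mu_\beta$ with $\beta\in\mathcal B$, the law of $s$ is $(g_{\mathcal B},3k,2k)$-steep.*

*(b) Any set containing at least three quarters of the edges of $E$ has $g_{\mathcal B}$-weight at least $cn/|\mathcal B|-1$.*

**Theorem 4.3.** *(a) For $1\le J\le\sqrt n$, there is a tempered hierarchy on which both samplers of Section 3.1, built from the standard proposal, have*
$$
\log\overline W\le C\Big(\frac nJ+J\log n\Big).
$$
*(b) Let $J\ge1$, and let each coarse layer be a mixture of at most $k\le n$ measures $\mu_\beta$. For every local proposal and all inner lengths,*
$$
\log\overline W\ge\frac{cn}{k^2J}-CJ\log n\qquad\text{and}\qquad\log(2\overline W)\ge\frac ck\sqrt{\frac n{\log n}}.
$$
*Consequently, over tempered hierarchies, local proposals and fixed inner lengths, the minimum of $\log W$ is $\Theta(n/J)$ for $1\le J\le c\sqrt{n/\log n}$. Its minimum over all $J$ lies between $c\sqrt{n/\log n}$ and $C\sqrt{n\log n}$.*

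*Proof.* Part (a) follows from Theorem 3.3 and Lemma 4.1, since $\Lambda\le Cn$.

For (b), permutation invariance makes $s$ a Markov chain at every layer. These chains satisfy the recursion in (2.1), and the coarsest is nearest-neighbor on the $n+1$ values of $s$. Let $r$ be as in Theorem 3.6. Let $\mathcal B$ consist of $\beta_0$ and the inverse temperatures in the $r$ relevant layers, so that $|\mathcal B|\le k(r+1)$.

Take $t=2t_{\rm mix}$. By (2.3), $K_0^t(x,y)\ge\pi_0(y)/4$ for all $x,y$. Also $\pi_0(\pm s_*)\ge1/(n+1)$. Theorem 3.6 at $(-s_*,s_*)$, together with Lemma 4.2, gives
$$
\frac1{4(n+1)}\le3k\,(2\overline W)^{4k}\,(3k(n+1))^{8k(r+1)}\exp\Big(1-\frac{cn}{k(r+1)}\Big).
$$
Hence
$$
\log\overline W\ge\frac{cn}{k^2(r+1)}-C(r+1)\log n.
$$
The first claim follows from $r+1\le2J$. The second follows from $r+1\le\log_2(2\overline W)$, which holds because $\overline N\ge2^r$.

For the last statement, take $k=1$ and note that the slowed sampler has fixed lengths and a local proposal. The upper bound over all $J$ comes from $J=\lceil\sqrt{n/\log n}\rceil$. ∎

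### 4.2 Layer Tuning

Layer tuning [1] adds a constant $\omega_j\ge0$ to the unnormalized density of each coarse layer. This turns $\mu_{\beta_j}$ into a mixture of $\mu_{\beta_j}$ and the uniform measure, which is $\mu_\beta$ at $\beta=0$.

Theorem 4.3(b) with $k=2$ therefore covers every fixed choice of the $\omega_j$, including the best one. The optimal exponents keep the same order. More generally, polynomial work requires a layer that mixes $\Omega(\sqrt n/\log^{3/2}n)$ temperatures.

### 4.3 Random Number of Inner Steps $M$

Theorem 4.3 also settles the expected work for uniform lengths. It leaves open a very fine ladder in which almost every inner chain has length one. There, $W$ can be far smaller than $\overline W$. We show that this does not give polynomial work either.

Let $A=\max_jL_j/m_j$, which may be infinite. Let $p$ be the stationary probability that one step of $K_0$ changes the sign of $s$.

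**Lemma 4.4.** *Consider a tempered hierarchy with a local proposal. There is $c_1>0$, depending only on $\beta_0$, with the following property. If $L,r\ge1$ are integers and $\max\{r,\log N\}\le c_1\sqrt n$, then*
$$
p\le\frac NL+\frac{N^2}{2^r}+N^2\,(n\min\{A,L\})^r\,e^{1-cn/(r+1)}.
$$

The proof is in Appendix D.

**Theorem 4.5.** *For every tempered hierarchy, every local proposal and all laws of the inner lengths,*
$$
\log^2(2W)\,\log(n\min\{A,W\})\ge cn.
$$
*Thus $\log W=\Omega(\sqrt{n/\log n})$ when $A$ is at most polynomial in $n$, and $\log W\ge cn^{1/3}$ always.*

*Proof.* Take $L=\lceil16W\rceil$ and $r=\lceil\log_2(16W^2)\rceil$. If $r>c_1\sqrt n$, the claim is immediate. Otherwise Lemma 4.4 applies, and its first two terms are each at most $1/(16t_{\rm mix})$.

In stationarity, the signs at times $0$ and $t_{\rm mix}$ differ with probability at least $1/4$. Hence $p\ge1/(4t_{\rm mix})$, and the third term is at least $1/(8t_{\rm mix})$. Taking logarithms gives the claim. ∎

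## 5. Summary

Recursive proposals can carry mode changes from the coarsest layer to the target. On the mean-field Ising model, $J$ tempered layers reduce the work to $\exp(\Theta(n/J))$, and the best depth gives $\exp(n^{1/2+o(1)})$. Neither random inner lengths on a tempered ladder nor tuned constants in FLARE MCMC make the work polynomial.

Two gaps remain. Our bounds on the optimal exponent over all depths differ by a factor of $\log n$. For expected work, when lengths may exceed their means by superpolynomial factors, we prove only the exponent $n^{1/3}$. All results concern kernels whose tuning parameters are held fixed.

## Appendix A. Convergence Rate Proofs

We first show that local moves outside a set, combined with resampling inside it, give fast relaxation.

**Lemma A.1.** *Let $K$ and $P$ be $\pi$-reversible on a disjoint union $D\cup Z$, and put $\nu=\pi(\cdot\mid Z)$. Suppose $P$ reaches $Z$ in expected time at most $\tau$ from every state, where $\tau\ge1$. Suppose that, for distinct states $x,y\in D$ and $z,z'\in Z$,*
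$$
K(x,y)\ge\delta P(x,y),\qquad K(x,z)\ge\delta P(x,Z)\nu(z),\qquad K(z,z')\ge\delta\nu(z').
$$
*Then $K$ has relaxation time at most $\tau/\delta$.*

*Proof.* Subtract a constant from $f$ so that $\nu(f)=0$. The three hypotheses give
$$
\frac{\mathcal E_K(f)}\delta\ge\frac12\sum_{x,y\in D}\pi(x)P(x,y)(f(x)-f(y))^2+\sum_{x\in D}\pi(x)P(x,Z)f(x)^2+\pi(f^21_Z).
$$
The first two terms sum to $\langle f1_D,(I-P_D)f1_D\rangle_\pi$, where $P_D$ is the submatrix of $P$ on $D$. The matrix $(I-P_D)^{-1}$ is nonnegative, and its row sums are the expected hitting times. Its spectral radius is therefore at most $\tau$, so the two terms are at least $\pi(f^21_D)/\tau$. Thus $\mathcal E_K(f)\ge(\delta/\tau)\pi(f^2)\ge(\delta/\tau)\operatorname{Var}_\pi f$. ∎

*Proof of Lemma 3.2.* Positivity follows by a standard argument [15]. The matrix $\pi_j(x)K_j(x,y)$ is a nonnegative diagonal matrix plus the entrywise product of $\pi_{j+1}(x)\mathbb E[K_{j+1}^{M_j}(x,y)]$ and $\min\{w_j(x),w_j(y)\}$. The second factor is positive semidefinite, and so is the first, by induction. The Schur product theorem then applies. The same argument with the lazy proposal as first factor handles $j=J$. A restriction is a principal submatrix plus a nonnegative diagonal, so it is also positive semidefinite.

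We prove both parts by downward induction on $j$. In the step from $j+1$ to $j$, write $Z=Z_{j+1}$ and $\nu=\pi_j(\cdot\mid Z)$. Assumption 3.1(a) gives
$$
\pi_{j+1}(z)\,\alpha_j(x,z)=\frac{\pi_j(z)}{\max\{w_j(x),w_j(z)\}}\ge\frac{\nu(z)}\kappa\qquad(x\in Z^+,\ z\in Z). \tag{A.1}
$$

(a) Put $\varepsilon=1/16$ and $Z_{J+1}=\emptyset$. One step of layer $i$ makes $M^{J-i}$ calls to $\tilde q$. Each call proposes a move with an endpoint outside $Z_i$ with conditional probability at most $\varepsilon M^{i-1-J}$. Rejections only return the chain to earlier states. A union bound gives
$$
K_i(x,Z_i)\ge1-\varepsilon/M\quad(x\in Z_i),\qquad K_i(x,x)\ge1-\varepsilon/M\quad(x\notin Z_i). \tag{A.2}
$$

Next let $x\ne y$ lie outside $Z_{i+1}$. At either state, a call holds with probability at least $1-\varepsilon M^{i-J}$. Consider the event that one specified call proposes $y$, every other call holds, and layers $J,\dots,i$ accept the move. Summing over these $M^{J-i}$ disjoint events gives
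$$
K_i(x,y)\ge(1-\varepsilon)\,\varepsilon M^{\ell(x,y)-i}\,P_i(x,y). \tag{A.3}
$$

On $Z_J$, the off-diagonal entries of $K_J$ are those of $\varepsilon P_J$. This proves the base case.

Assume the claim for $j+1$. Let $R$ be $K_{j+1}$ restricted to $Z$, let $Q$ be its substochastic submatrix on $Z$, and let $\mu=\pi_{j+1}(\cdot\mid Z)$. Take $y\in Z$ and $M/4\le a\le M$. By (2.2), $\|R^a(y,\cdot)-\mu\|\le1/16$. We have $Q^a\le R^a$ entrywise, and by (A.2) each row of $Q^a$ has lost mass at most $1/16$. Hence $\sum_u(\mu(u)-Q^a(y,u))_+\le1/8$. By (2.3),
$$
K_{j+1}^t(y,z)\ge\tfrac9{16}\mu(z)\ge\tfrac12\pi_{j+1}(z)\qquad(y,z\in Z,\ M/2\le t\le M). \tag{A.4}
$$

We now check the hypotheses of Lemma A.1 for the restrictions of $K_j$ and $P_j$ to $Z_j$, with $D=Z_j\setminus Z$. On $D\times D$, (A.3) gives $K_j\ge(1-\varepsilon)\varepsilon P_j$ off the diagonal. On $Z\times Z$, (A.1) and (A.4) give $K_j(z,z')\ge\nu(z')/(2\kappa)$.

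Finally, let $x\in D$. A neighbor $y\in Z$ of $x$ lies outside $Z_{j+2}$, because $Z_{j+2}^+\subset Z$. It also has $\ell(x,y)=j$. Since $P_{j+1}\ge P_j$ off the diagonal, (A.3) gives
$$
K_{j+1}(x,Z)\ge(1-\varepsilon)\frac\varepsilon MP_j(x,Z).
$$
The inner chain can hold at $x$, enter $Z$ in one of its first $M/2$ steps, and then end at $z$. By (A.2) and (A.4),
$$
K_{j+1}^M(x,z)\ge\frac M2(1-\varepsilon)^2\frac\varepsilon MP_j(x,Z)\frac{\pi_{j+1}(z)}2\ge\frac1{80}P_j(x,Z)\,\pi_{j+1}(z).
$$
If $P_j(x,Z)>0$, then $x\in Z^+$ and (A.1) applies. The hypotheses of Lemma A.1 thus hold with $\delta=1/(80\kappa)$.

(b) The base case is $K_J=P_J$. All lengths used in one step equal one with probability at least $(1-1/(2J))^J\ge1/2$. Hence $K_j\ge P_j/2$ off the diagonal.

The induction hypothesis, (2.2) and (2.3) give $K_{j+1}^M(x,z)\ge\pi_{j+1}(z)/2$ for all $x,z$. By (A.1), $K_j(x,z)\ge\nu(z)/(4J\kappa)$ for distinct $x\in Z^+$ and $z\in Z$. Apply Lemma A.1 with $D=\Theta\setminus Z$ and $\delta=1/(4J\kappa)$. ∎

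## Appendix B. Steep Layers Proof

*Proof of Lemma 3.5.* Write $S=S_K$ and $d'=d_{g'}$. We first show that, if $k$ cuts lie between $x<y$, then
$$
S^a(x,y)\le Be^{kh-d'(x,y)}\qquad(a\le L). \tag{B.1}
$$
For $k=0$, this follows from steepness and (3.1) applied to $K^a$.

For $k\ge1$, let $(z,z+1)$ be the leftmost cut between $x$ and $y$. Every path from $x$ to $y$ has a step that crosses it, so
$$
S^a(x,y)\le\sum_{i=0}^{a-1}\ \sum_{u\le z<v}S^i(x,u)\,S(u,v)\,S^{a-1-i}(v,y).
$$
We bound the three factors separately.

- The first is at most $1$ if $u\le x$. Otherwise it is at most $Be^{-d'(x,u)}$, by the case $k=0$.
- The second is at most $Be^{-d'(u,v)}$.
- The third is at most $1$ if $v\ge y$. Otherwise it is at most $Be^{(k-1)h-d'(v,y)}$, by induction on $k$.

In each case the intervals used cover $[x,y]$. The sum is therefore at most $L(n+1)^2B^3e^{(k-1)h-d'(x,y)}$, which proves (B.1).

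We now construct $g''$ from $g'$, treating the cuts one at a time. Starting at the cut and moving right, remove weight from the nearest edges that still have any. Stop when $h$ has been removed or none is left on that side. Then do the same moving left. This removes at most $2Th$ in total.

When a cut is treated, an interval containing it either loses weight at least $h$ or is left with no weight. Hence $d_{g''}(x,y)\le\max\{0,d'(x,y)-kh\}$. The lemma follows from (B.1) and $S^a\le1\le B$. ∎

## Appendix C. Ising Model Proofs

*Proof of Lemma 4.1.* Put
$$
s_j=1+2\Big\lfloor\frac{(s_*-1)(J-j)}{2J}\Big\rfloor.
$$
Then $s_0=s_*$, $s_J=1$ and $2\le s_j-s_{j+1}\le2n/J$. Let $Z_j=\{|s|\le s_j\}$ for $j\ge1$, so that $Z_{j+1}^+\subset Z_j$. Let $\beta_j=b_{s_j}$ for $0<j<J$, and let $\beta_J=0$.

By (4.1), the $\beta_j$ are nonincreasing, $\beta_j\le b_{s_j}$, and $s_j$ is a mode of $|s|$ under $\pi_j$. Every $w_j$ is nondecreasing in $|s|$. The product defining $P_j$ therefore telescopes, and $P_j$ is the Metropolis chain for $\pi_j$ with proposal $q$. We also use that one flip changes $s^2/2n$ by at most $2$.

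For Assumption 3.1(a), the mode $s_{j+1}$ has probability at least $1/n$ under $\pi_{j+1}$. Hence
$$
\pi_j(Z_{j+1})\ge w_j(s_{j+1})\,\pi_{j+1}(|s|=s_{j+1})\ge\frac{e^{-2\beta_0}}n\max_{Z_{j+1}^+}w_j.
$$

For Assumption 3.1(b), $|s|$ is a birth-and-death chain under $P_j$ and under its restriction. From $v\ge3$, it steps down with probability $p_v\ge e^{-2\beta_0}/4$. The expected time to go from $v$ to $v-2$ is at most $\pi_j(|s|\ge v)/(p_v\,\pi_j(|s|=v))$, by the standard formula [14]. For $s_{j+1}\le v\le v'$, unimodality and (4.1) give
$$
\frac{\pi_j(v')}{\pi_j(v)}\le\frac{\pi_j(s_j)}{\pi_j(s_{j+1})}\le\exp\big((s_j-s_{j+1})(b_{s_j}-b_{s_{j+1}})\big)\le e^{Cn/J^2}.
$$
The last step holds because $b'$ is bounded on $[0,(1+u_*)/2]$. Summing over $v$ and $v'$ bounds the hitting time by $Cn^2e^{Cn/J^2}$.

For Assumption 3.1(c), $P_J=q$ is the lazy walk on the cube, with relaxation time $n$. The graph induced on $Z_J=\{|s|=1\}$ is the bipartite double of the Kneser graph on the $(n-1)/2$-subsets of $n$ points. It is regular, with adjacency eigenvalues $\pm1,\dots,\pm(n+1)/2$ [16, Section 9.4]. Each edge has transition probability $1/(2n)$, so the restriction has relaxation time $2n$. ∎

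*Proof of Lemma 4.2.* (a) Write the mixture as $\pi=\sum_ia_i\mu_{\beta_i}$, with distinct $\beta_i$. Then $\log\pi(s)-\max_i\log(a_i\mu_{\beta_i}(s))$ lies in $[0,\log k]$. Differences between the terms in this maximum are affine in $s^2$. If ties go to the largest $\beta_i$, the maximizing index changes at most $k-1$ times on $s\ge1$.

Cut the edges where this index changes, the edge $(-1,1)$, and the edge just to the right of a positive mode of each component. This makes at most $2k$ cuts. If no cut separates two positive states $x$ and $y$, then one component is both maximal and monotone between them. By (4.1), $|\log\pi(x)-\log\pi(y)|\ge2d_{g_{\mathcal B}}(x,y)-\log k$. Between negative states, the distance is zero.

(b) We have $|E|\ge cn$. On $E$, we have $(s+1)/n\ge c$, and consecutive values of $b_s$ differ by at least $c/n$ because $b'(u)\ge2u/3$. For each $\beta$, at most $1+C\eta n$ edges of $E$ therefore satisfy $|\beta-b_s|<\eta$.

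Take $\eta=c_2/|\mathcal B|$ with $c_2$ small. If $|\mathcal B|\le c_2n$, then at least half of the edges of $E$ have weight at least $c\eta$. The given set contains at least $|E|/4$ of these, which proves the claim. If $|\mathcal B|>c_2n$, the claim is trivial once $c\le c_2$. ∎

## Appendix D. Random $M$ Proof

*Proof of Lemma 4.4.* By symmetry, $|s|$ is a Markov chain on $\{1,3,\dots,n\}$ at every layer. In this appendix, $K_j$, $\pi_j$ and $S_j=S_{K_j}$ refer to this chain. Each $\pi_j$ is unimodal, and each $w_j$ with $j<J$ is monotone.

**Step 1: jumps over a state.** Let $Y_j(z)\ge1$ be the least number such that $K_j(x,y)\le Y_j(z)\pi_j(y)/\pi_j(z)$ whenever $x\le z\le y$ and $x<y$. A path between such $x$ and $y$ has a step $u\to v$ with $u\le z\le v$ and $u<v$. Summing over the time and endpoints of that step, and using stationarity, gives
$$
K_j^a(x,y)\le a\,Y_j(z)\,\pi_j(y)/\pi_j(z). \tag{D.1}
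$$
Reversibility gives
$$
K_j^a(x,y)/\pi_j(y)\le1/\max\{\pi_j(x),\pi_j(y)\}. \tag{D.2}
$$
Since $K_J$ is nearest-neighbor, (D.2) shows that $Y_J(z)=1$. For $j<J$,
$$
\frac{K_j(x,y)\pi_j(z)}{\pi_j(y)}=\frac{\mathbb E[K_{j+1}^{M_j}(x,y)]\,\pi_{j+1}(z)}{\pi_{j+1}(y)}\cdot\frac{w_j(z)}{\max\{w_j(x),w_j(y)\}}.
$$
The last factor is at most one, because $w_j$ is monotone. By (D.1),
$$
Y_j(z)\le m_jY_{j+1}(z). \tag{D.3}
$$

**Step 2: windows around the modes.** Let $\zeta_j$ be a mode of $\pi_j$. Put $Y_j=Y_j(\zeta_j)$ and $H_j=\pi_j(\zeta_j)/Y_j$, and define the *window* $I_j=\{z:\pi_j(z)>H_j\}$. It is either empty or an interval containing $\zeta_j$.

If $z\notin I_j$, then $Y_j(z)=1$. To see this, take $x\le z\le y$ with $x<y$. If $\zeta_j\in[x,y]$, then $K_j(x,y)/\pi_j(y)\le1/H_j\le1/\pi_j(z)$. Otherwise $\pi_j$ is monotone on $[x,y]$, and (D.2) gives the same conclusion.

If $j<i$ and the windows $I_j,I_i$ are nonempty and disjoint, then $\zeta_j\notin I_i$. By (D.3), $Y_j\le m_j\cdots m_{i-1}$. We also always have $Y_j\le m_j\cdots m_{J-1}$. Hence $\sum\log Y_j\le\log N$ over any family of disjoint nonempty windows.

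The total variation of $\log\pi_j$ on $I_j$ is at most $2\log Y_j$. If $I_j$ contains $l\ge1$ edges of $E$, this variation is at least $c(l-1)^2/n$, by (4.1) and the spacing of the $b_s$. So $I_j$ touches at most $C(1+\sqrt{n\log Y_j})$ edges of $E$.

A finite family of intervals has a subfamily with the same union that splits into two families of disjoint intervals. By the Cauchy-Schwarz inequality, any $r$ windows touch at most $C(r+\sqrt{rn\log N})$ edges of $E$. This is at most $|E|/4$ when $c_1$ is small.

**Step 3: products that use few layers.** Let $\varphi=\sqrt{\pi_0}$, and let $e_1$ be the unit vector at $|s|=1$. Take integers $a_0,\dots,a_{J-1}\ge0$, of which at most $r$ are nonzero. We claim that
$$
\varphi^\top S_1^{a_0}\cdots S_J^{a_{J-1}}e_1\le n^r\Big(\prod_{a_j>0}a_j\Big)e^{1-cn/(r+1)}. \tag{D.4}
$$
Call layer $j$ *used* if $a_{j-1}>0$. Let $\mathcal B$ consist of $\beta_0$ and the inverse temperatures of the used layers. Obtain $g$ from $g_{\mathcal B}$ by setting it to zero on the edges that touch a window of a used layer. Step 2 and Lemma 4.2(b) give $d_g(1,s_*)\ge cn/(r+1)-1$.

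For a used layer $j$ and $a\ge1$, we show that $S_j^a(x,y)\le ae^{-d_g(x,y)}$. It suffices to take $x<y$. If $\zeta_j\notin[x,y]$, the bound follows from (3.1) and (4.1). Otherwise, (D.1) and (D.2) give
$$
\frac{K_j^a(x,y)}{\pi_j(y)}\le\frac a{\max\{H_j,\pi_j(x),\pi_j(y)\}}.
$$
With $\rho=\min\{\pi_j,H_j\}$, it follows that $S_j^a(x,y)\le a\sqrt{\rho(x)\rho(y)}/H_j$. The total variation of $\log\rho$ on $[x,y]$ equals $\log(H_j^2/(\rho(x)\rho(y)))$. It is at least $2d_g(x,y)$, because $\rho=\pi_j$ outside $I_j$. This proves the bound.

Similarly, $\varphi(x)\le\sqrt{\pi_0(x)/\pi_0(s_*)}\le e^{-d_g(x,s_*)}$. Expand the left side of (D.4) into at most $n^r$ terms. The triangle inequality for $d_g$ now gives (D.4).

**Step 4: following a sign change down the layers.** One outer step draws $m_0\cdots m_{j-1}$ copies of $M_j$ on average. Each exceeds $L$ with probability at most $(m_j-1)/L$. The resulting sum telescopes, so some length exceeds $L$ with probability at most $N/L$.

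For $x,y>0$, let $X_j(x,y)$ be the probability that one step of layer $j$ goes from $s=x$ to $s=-y$ and draws no length above $L$. Its inner chain must then contain a sign-changing step with no length above $L$. By a union bound and sign symmetry,
$$
X_j(x,y)\le\alpha_j(x,y)\sum_{a+b<L}\mathbb P(M_j=a+b+1)\,(K_{j+1}^aX_{j+1}K_{j+1}^b)(x,y).
$$
Put $\hat X_j(x,y)=X_j(x,y)\sqrt{\pi_j(x)/\pi_j(y)}$. Since $\alpha_j(x,y)\sqrt{w_j(x)/w_j(y)}\le1$, we have, entrywise,
$$
\hat X_j\le\sum_{a+b<L}\mathbb P(M_j=a+b+1)\,S_{j+1}^a\hat X_{j+1}S_{j+1}^b,\qquad\hat X_J\le e_1e_1^\top.
$$
Now $p\le N/L+\varphi^\top\hat X_0\varphi$, and iterating gives
$$
\varphi^\top\hat X_0\varphi\le\sum_{(a_j,b_j)}\Big(\prod_j\mathbb P(M_j=a_j+b_j+1)\Big)\big(\varphi^\top S_1^{a_0}\cdots S_J^{a_{J-1}}e_1\big)\big(e_1^\top S_J^{b_{J-1}}\cdots S_1^{b_0}\varphi\big),
$$
where each $a_j+b_j<L$. Each of the last two factors is at most one, since the $S_j$ are Euclidean contractions.

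The probability weights sum to at most $N$. If each weight is multiplied by $2^{\#\{j:a_j>0\}}$, they sum to at most $\prod_j(2m_j-1)\le N^2$. Terms with more than $r$ nonzero $a_j$ therefore contribute at most $N^22^{-r}$.

In the other terms, $a_j\le\min\{A,L\}\,m_j$, so $\prod_{a_j>0}a_j\le\min\{A,L\}^rN$. Applying (D.4) to them completes the proof. ∎
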